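# The MMSE Matrix in Community Detection without Symmetry-Breaking Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of node labels from covariates and several degree-balanced stochastic block models with diverging degrees. Mayya and Reeves bound the MMSE matrix by the minimizer of a potential function, provided that every label is also observed through a full-rank Gaussian channel. We find the limit of the MMSE matrix without this proviso. We assume that the connectivity matrices have no common null vector, and we impose a noncriticality condition that excludes only countably many signal strengths. The limit is the predicted matrix plus an explicit error term from a Gaussian estimation problem on a finite group. Under these assumptions, the bound therefore extends exactly when the group is trivial. The extra term is not determined by the potential. We construct a single network and a pair of networks with the same potential, such that membership in one community can be estimated almost perfectly from the pair and hardly at all from the single network.

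## 1 Introduction

Community detection is the task of inferring the group memberships of nodes from the edges between them, and its standard probabilistic model is the stochastic block model (SBM) [1]. When the average degree diverges, the mutual information between labels and edges is given by a finite-dimensional optimization problem. Reeves, Mayya and Volfovsky [2] proposed to measure the accuracy of the estimated labels by the MMSE matrix. Mayya and Reeves [3] extended this analysis to covariates and multiple networks. Their Theorem 2 states that

$$\mathsf{MMSE}\preceq U^*+o(1),\tag{1}$$

where $U^*$ minimizes a potential function $\mathcal F$.

That theorem assumes that their bound on the mutual information is tight, which has since been proved [4, 5]. It also requires a Gaussian covariate with a positive definite signal-to-noise ratio (SNR) matrix. The simulations in [3] have no such covariate, and rely on unequal community sizes to make the labels identifiable.

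This paper determines how far (1) extends. Under Assumptions 1–3 below, we give:

1. the exact limit of the MMSE matrix, with arbitrary covariates or none, and without requiring definite connectivity matrices (Theorem 3);
2. sharp conditions for (1) in terms of the model, the amount of side information, and the community sizes (Corollary 4); and
3. two models with the same potential in which a diagonal entry of the MMSE matrix tends to nearly opposite ends of $[0,1]$ (Corollary 6).

Section 2 describes the model and earlier work, Section 3 states the formula, and Section 4 contains the examples. The main proof is in Section 6.

*Notation:* We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, $\|\cdot\|$ for the corresponding norm, and $\preceq$ for the positive semidefinite order.

## 2 Problem Formulation and Related Work

### 2.1 Node labels and covariate information

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. The label $X$ equals $\mu_a\in\mathbb R^{k-1}$ with probability $p_a>0$, for $a=1,\dots,k$. It is whitened, so that $\mathbb EX=0$ and $\mathbb EXX^T=I$. Then $1\{X=\mu_a\}=p_a(1+\mu_a^TX)$. Hence every function of a label is affine, and a distribution on the labels with mean $x$ must be
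$$\pi_x(\mu_a)=p_a(1+\mu_a^Tx).$$

The covariate $Y$ is arbitrary. It may be absent, or it may include the Gaussian observation $S^{1/2}X+N$ of [3] with any $S\succeq0$. To measure how much side information is needed, we also allow *weak covariates*
$$\tilde Y_i=(S_0/n)^{1/2}X_i+N_i,$$
where $S_0\succeq0$ is fixed and the $N_i$ are independent standard Gaussian vectors. The main case is $S_0=0$.

### 2.2 Correlated networks

Given $\mathbf X=(X_1,\dots,X_n)$, the networks $\mathbf G=(G^1,\dots,G^L)$ have independent entries

$$G^\ell_{ii'}\sim\operatorname{Ber}\Big(\frac{d_\ell}n+\frac{\sqrt{d_\ell(1-d_\ell/n)}}{n}\,X_i^TR_\ell X_{i'}\Big),\qquad i<i'.\tag{2}$$

The symmetric matrices $R_\ell$ are fixed, and all parameters are known.

**Assumption 1 (Diverging Degrees).** For each $\ell$, $d_\ell\to\infty$ and $n-d_\ell\to\infty$.

**Assumption 2 (No Common Null Vector).** $\sum_\ell R_\ell^2\succ0$.

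The second assumption is weaker than that of [3], where each $R_\ell$ is positive or negative definite.

### 2.3 Performance metric and potential

The MMSE matrix is
$$\mathsf{MMSE}=\frac1n\sum_i\mathbb E\operatorname{Cov}(X_i\mid\mathbf G,\mathbf Y,\tilde{\mathbf Y}).$$

For $A\succeq0$, let $m_A$ and $C_A$ be the mean and covariance of $X$ given $(Y,A^{1/2}X+N)$. Put
$$\psi(A)=\tfrac12\operatorname{tr}A-I(X;Y,A^{1/2}X+N),\qquad \mathsf Q(A)=\mathbb E[m_Am_A^T].$$
The function $\psi$ is convex with gradient $\mathsf Q/2$, and the derivative of $\mathsf Q$ is $\Delta\mapsto\mathbb E[C_A\Delta C_A]$ [6]. Let $T(Q)=\sum_\ell R_\ell QR_\ell$ and $\mathsf H(Q)=\langle Q,TQ\rangle$. For $0\preceq Q\preceq I$, define

$$\Phi(Q)=\tfrac14\mathsf H(Q)-\psi^*(Q),\qquad \psi^*(Q)=\sup_{A\succeq0}\big\{\tfrac12\langle A,Q\rangle-\psi(A)\big\}.\tag{3}$$

We use the following known result. Under Assumption 1,

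$$\tfrac1nI(\mathbf X;\mathbf G,\mathbf Y)=\tfrac14\mathsf H(I)-\max\Phi+o(1),\tag{4}$$

uniformly over bounded symmetric $R_\ell$. The covariate channel may vary from node to node, in which case $\psi$ is averaged over the nodes. This is [5, Theorem 1] combined with channel universality ([2, Theorem 6], applied to one network at a time as in [3, Lemma 3]).

We call $Q$ a *fixed point* if $Q=\mathsf Q(TQ)$. The potential of [3] is
$$\mathcal F(I-Q)=\tfrac14\mathsf H(I)-\Psi(Q),\qquad\Psi(Q)=\psi(TQ)-\tfrac14\mathsf H(Q).$$
Some maximizer of $\Phi$ is a fixed point. If every $R_\ell$ is definite, then $\Phi$ and $\Psi$ have the same maximizers, all of which are fixed points. These facts are verified in Section 6.1.

### 2.4 Relation to prior work

Formula (4) is the outcome of a line of work that includes [2–5, 7–9]. Differentiating it gives the MMSE matrix in the directions covered by a Gaussian covariate. When the optimizer is unique, Reeves [5, Theorem 2] obtains in this way the projection of the MMSE matrix onto the range of $S$. Chen and Issa [10] prove overlap concentration at points of differentiability with $S\succ0$. They note that their results do not readily extend to singular $S$, and they single out $S=0$ as the most interesting case.

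Without side information, overlaps have been studied in rank-one Gaussian models [8, 11]. Yang, Wee and Fan [12] prove exponential concentration of the overlap, up to symmetry, for Gaussian models over compact groups. In our setting the relevant symmetries need not be symmetries of the model, so the posterior weights of the corresponding modes have to be computed.

The series (5) below generalizes the cycle series that arises in testing a subcritical SBM against an Erdős–Rényi graph [13, 14]. Our proof uses two established ideas. One is to reveal a few labels in order to decouple the posterior [15]. The other is Talagrand's cavity method for second moments of overlaps [16], which El Alaoui, Krzakala and Jordan [11] applied to spiked matrices.

## 3 Formula for the MMSE Matrix

### 3.1 Blocks and their symmetries

For a fixed point $Q$, let $\Pi$ be the orthogonal projection onto $V=\operatorname{range}Q$. Split each label as $X=\sigma+\tau$, where $\sigma=\Pi X$.

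**Lemma 1.** *Under Assumption 2, each $R_\ell$ commutes with $\Pi$, the range of $TQ$ is $V$, and $\mathbb E[\tau\mid\sigma,Y]=0$. The variables $X$ and $Y$ are independent given $\sigma$, and the values of $\sigma$ are the vertices of a simplex in $V$.*

Communities with the same value of $\sigma$ form a *block*. Write $m=m_{TQ}$, which lies in $V$. Let $\Sigma(x)$ be the expectation of $\tau\tau^T$ under $\pi_x$. It is affine in $x$.

**Assumption 3 (Noncriticality).** The function $\Phi$ has a unique maximizer $Q^*$. At $Q=Q^*$, the map $\Delta\mapsto\mathbb E[\Sigma(m)T(\Delta)\Sigma(m)]$ on symmetric matrices has spectral radius less than one.

**Proposition 2.** *Under Assumption 2, the model with matrices $\sqrt tR_\ell$ satisfies Assumption 3 for all but countably many $t>0$.*

We now take $Q=Q^*$ and put $U^*=I-Q^*$. Let $\Gamma$ be the group of orthogonal matrices $g$ that fix $V^\perp$ pointwise, commute with every $R_\ell$, and satisfy $(g\sigma,Y)\overset d=(\sigma,Y)$. This is a finite group of permutations of the blocks. It ignores their internal structure, and may even exchange blocks containing different numbers of communities.

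For $g\in\Gamma$, the matrix $gQ^*g^T$ is a fixed point with the same value of $\Phi$ as $Q^*$. By uniqueness, $g$ commutes with $Q^*$, and so $gm\overset d=m$.

### 3.2 The limit

Let $m_1,m_2,\dots$ be independent copies of $m$. For $\boldsymbol\ell\in[L]^j$, put
$$c_{\boldsymbol\ell}(g)=\operatorname{tr}\big(\Sigma(gm_1)R_{\ell_1}\cdots\Sigma(gm_j)R_{\ell_j}\big).$$
Define a kernel on $\Gamma$ by

$$K(g,h)=\sum_{j\ge2}\frac1{2j}\sum_{\boldsymbol\ell\in[L]^j}{}'\ \mathbb E[c_{\boldsymbol\ell}(g)c_{\boldsymbol\ell}(h)]+\operatorname{tr}(S_0\,gQ^*h^T).\tag{5}$$

The prime omits the terms with $j=2$ and $\ell_1=\ell_2$. The series converges geometrically under Assumption 3. The kernel is positive semidefinite and satisfies $K(gg',hg')=K(g,h)$. Let

$$w_g=\frac{\exp(\xi_g+K(g,I))}{\sum_{h\in\Gamma}\exp(\xi_h+K(h,I))},\qquad\xi\sim\mathcal N(0,K).\tag{6}$$

Finally, define the distributions $\nu_{g_1,\dots,g_r}=\mathbb E[\pi_{g_1m}\otimes\cdots\otimes\pi_{g_rm}]$ on $r$-tuples of labels.

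**Theorem 3.** *Suppose that Assumptions 1–3 hold. Let $\mathbf X^1$ be the true labels and let $\mathbf X^2,\dots,\mathbf X^r$ be independent posterior samples. The empirical distribution of $(X^1_i,\dots,X^r_i)$, $i\le n$, converges in distribution to $\nu_{I,g_2,\dots,g_r}$, where $g_2,\dots,g_r$ are independent draws from $w$. Consequently,*

$$\lim_{n\to\infty}\mathsf{MMSE}=U^*+\frac12\,\mathbb E\sum_{g\in\Gamma}w_g\,(I-g)Q^*(I-g)^T.\tag{7}$$

The formula can be read as follows. The data give an estimate of the partition into blocks, but leave the names of the blocks uncertain. The communities within a block cannot be estimated, yet they supply a bounded amount of evidence about these names. The $j$-th term in (5) corresponds to cycles of length $j$. A cycle of length two needs two different networks, which accounts for the prime.

### 3.3 When the upper bound holds

**Corollary 4.** *Among models satisfying Assumptions 1–3, the following hold.*

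*(a) The bound (1) holds if and only if $\Gamma$ is trivial.*

*(b) Suppose that $\Gamma$ is nontrivial, and add Gaussian covariates with SNR $s_nI$, where $s_n\to0$. Then (1) holds if and only if $ns_n\to\infty$.*

*(c) The bound (1) holds for all models with a given $p$ if and only if no two disjoint nonempty sets of communities have the same total probability.*

The vector $p=(0.1,0.3,0.6)$ used in the simulations of [3] satisfies the condition in (c). The next section shows that unequal sizes alone do not suffice.

## 4 Examples

### 4.1 Unequal community sizes

Let $k\ge3$ and $p_1=1/2$, and suppose that there are no covariates. Choose coordinates in which the first entry of $X$ is $+1$ on community 1 and $-1$ elsewhere. Take $L$ networks with
$$R_\ell=L^{-1/2}\operatorname{diag}(\lambda,\beta,\dots,\beta),\qquad\lambda>1,\quad\beta>0.$$
Let $\mathsf q(s)=\mathbb E\tanh(s+\sqrt sN)$ for a standard Gaussian $N$. This function is strictly concave with $\mathsf q'(0)=1$ [7], so $q=\mathsf q(\lambda^2q)$ has a unique positive solution $q$.

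**Theorem 5.** *Suppose that Assumption 1 holds and that*

$$4\beta^2\exp(2\beta^2/p_{\min})<1,\qquad p_{\min}=\min_ap_a.\tag{8}$$

*Then $U^*=\operatorname{diag}(1-q,1,\dots,1)$, whereas*

$$\lim_{n\to\infty}\mathsf{MMSE}=\operatorname{diag}\big(1-q\,\mathsf q(\gamma),1,\dots,1\big).\tag{9}$$

*Here*
$$\gamma=\frac{(k-2)^2}2\Big[\kappa_L\big(\beta^2(1+q)\big)-\kappa_L\big(\beta^2(1-q)\big)\Big],\qquad\kappa_L(x)=-\frac12\log(1-x)-\frac x2-\frac{x^2}{4L}.$$

*Proof.* Let $Q$ be a fixed point and let $Q_\perp$ be its lower right $(k-2)\times(k-2)$ block. Outside community 1, the last $k-2$ coordinates of $X$ equal $\sqrt2X'$ for a whitened label $X'$. On community 1 they vanish.

Revealing the first coordinate of $X$ shows that $\operatorname{tr}Q_\perp$ is at most the mean squared norm of the posterior mean of $X'$ at SNR $2\beta^2Q_\perp$. This quantity is the $\chi^2$-information of that channel [2, Proposition 2]. By convexity of the $\chi^2$-divergence, it is at most $\mathbb E[e^D-1]$, where
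$$D=2\beta^2(X'-X'')^TQ_\perp(X'-X'')$$
and $X''$ is an independent copy of $X'$. Since $\mathbb ED=4\beta^2\operatorname{tr}Q_\perp$ and $D\le2\beta^2/p_{\min}$, condition (8) forces $Q_\perp=0$.

The fixed points are therefore $0$ and $\operatorname{diag}(q,0,\dots,0)$. The second has the larger value of $\Psi$, because $\mathsf q(\lambda^2s)>s$ on $(0,q)$. Identifying $m$ with its first entry, we have $\Sigma(m)=(1-m)(I-\Pi)$, $\mathbb Em=0$ and $\mathbb Em^2=q$. The spectral radius in Assumption 3 is thus $\beta^2(1+q)<1$.

The group is $\{I,g\}$, where $g$ negates the first coordinate, and (5) gives $K(I,I)-K(I,g)=2\gamma$. Hence $w_I-w_g$ has the law of $\tanh(\gamma+\sqrt\gamma N)$, and (7) gives (9). ∎

For example, take $p=(0.5,0.3,0.2)$, $L=1$, $\lambda=2$ and $\beta=0.3$. The bounds $s/(1+s)\le\mathsf q(s)\le s$ give $U^*_{11}\le0.25$ and $\lim\mathsf{MMSE}_{11}>0.999$.

### 4.2 One network or two

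In this family, $T$ and $\mathcal F$ do not depend on $L$. Neither does the Gaussian model to which [3] reduces the networks, since there the sum of the $L$ observed matrices is sufficient.

**Corollary 6.** *For every $\epsilon>0$ there are $k$, $p$ and a positive definite $R$ such that, under Assumption 1 and without covariates:*

- *one network with matrix $R$ gives $\lim\mathsf{MMSE}_{11}>1-\epsilon$;*
- *two networks, each with matrix $R/\sqrt2$, give $\lim\mathsf{MMSE}_{11}<\epsilon$.*

*Proof.* Take $p_2=\dots=p_k$ and $\beta^2=c/k$. For fixed $c$, condition (8) holds for large $k$, and $\gamma\to\frac12c^2q(1-1/L)$ as $k\to\infty$. Choose $\lambda$ so that $q>1-\epsilon/2$. Then choose $c$ so that $\mathsf q(c^2q/4)>1-\epsilon/2$, and finally take $k$ large. ∎

Thus the potential does not determine the MMSE matrix, and channel universality does not extend from the mutual information to the MMSE matrix.

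## 5 Conclusion

Under Assumptions 1–3, the MMSE matrix converges to $U^*$ plus the error caused by uncertainty about the names of the blocks. A Gaussian covariate with vanishing SNR $s_nI$ removes this error exactly when $s_n\gg1/n$. We have not treated the exceptional signal strengths in Proposition 2, bounded degrees, or efficient algorithms.

## 6 Proof of Theorem 3

We interpolate from a model in which $\Gamma$ is an exact symmetry, by gradually turning on the structure within the blocks. Section 6.1 treats the variational problem and proves Lemma 1 and Proposition 2. Section 6.2 shows that the posterior has one mode for each element of $\Gamma$. Sections 6.3 and 6.4 follow the weights of these modes along the interpolation. Constants $C$ do not depend on $n$ or on the interpolation parameter.

### 6.1 The variational problem

Put $Q^+=\mathsf Q(TQ)$. Take $A=TQ$ in (3), a choice that is optimal for $Q^+$. This gives

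$$\Phi(Q)\le\Psi(Q),\qquad\Phi(Q^+)=\Psi(Q)+\tfrac14\mathsf H(Q^+-Q).\tag{10}$$

In particular, $\Phi=\Psi$ at fixed points.

Suppose that $Q$ maximizes $\Phi$. Since $\mathsf H$ is smooth and $\psi^*$ is convex, $Q$ also maximizes $\frac12\langle TQ,\cdot\rangle-\psi^*$, whose maximum is $\psi(TQ)$. Thus $TQ$ attains the supremum defining $\psi^*(Q)$, which implies $Q\preceq Q^+$. Since $\mathsf H\ge0$ on positive semidefinite matrices, $Q^+$ is also a maximizer. A maximizer of largest trace is therefore a fixed point. If every $R_\ell$ is definite, then $\mathsf H$ is a positive definite form, and the remaining claims of Section 2.3 follow from (10).

*Proof of Lemma 1.* Let $A=TQ$. Since $\mathbb E[mm^T]=Q$, we have $m\in V$, and so $\mathbb E[\tau\mid Y,A^{1/2}X+N]=0$. Gaussian densities with distinct means are linearly independent, so $\mathbb E[\tau\mid Y,AX]=0$. Multiplying by $(AX)^T$ and averaging gives $(I-\Pi)A=0$.

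Hence $\sum_\ell R_\ell V=\operatorname{range}A\subseteq V$, and each $R_\ell$ commutes with $\Pi$. Assumption 2 makes the inclusion an equality, so $\mathbb E[\tau\mid Y,\sigma]=0$. Every function $f(X)$ is affine, and therefore $\mathbb E[f(X)\mid Y,\sigma]$ is an affine function of $\sigma$ alone. This proves the conditional independence. It also shows that every function of $\sigma$ is affine, so the values of $\sigma$ are affinely independent. ∎

Let $C(x)$ be the covariance of $\pi_x$. For $x\in V$, it is block diagonal with $V^\perp$ block $\Sigma(x)$. Define

$$\mathsf a_j=\sum_{\boldsymbol\ell\in[L]^j}\mathbb E\|C(m_1)R_{\ell_1}\cdots C(m_j)R_{\ell_j}\|^2,\tag{11}$$

and define $\mathsf b_j\le\mathsf a_j$ in the same way with $\Sigma$ in place of $C$. Then $\mathsf a_j=\operatorname{tr}\mathcal J^j(I)$ for the order-preserving map $\mathcal J(\Delta)=\mathbb E[C(m)T(\Delta)C(m)]$. Thus $\lim\mathsf a_j^{1/j}$ is the spectral radius of $\mathcal J$. Likewise, $\lim\mathsf b_j^{1/j}$ is the spectral radius in Assumption 3.

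*Proof of Proposition 2.* Let
$$v(t,S)=\max_Q\big\{\tfrac12\langle S,Q\rangle+\tfrac t4\mathsf H(Q)-\psi^*(Q)\big\}.$$
As above, $v$ is the maximum of $\psi(S+tTQ)-\frac t4\mathsf H(Q)$ over solutions of $Q=\mathsf Q(S+tTQ)$. By (4), the model with matrices $\sqrt tR_\ell$ and an extra Gaussian covariate of SNR $S$ has limiting information $\frac12\operatorname{tr}S+\frac t4\mathsf H(I)-v(t,S)$.

Let $Q$ and $Q'$ be maximizers at $(t,sI)$ and $(t',s'I)$, where $t\le t'$ and $s<s'$. A further observation adds less information when more is already known. For small $\Delta\succeq0$, this gives
$$\tfrac12\langle\Delta,Q\rangle\le v(t,sI+\Delta)-v(t,sI)\le v(t',s'I)-v(t',s'I-\Delta)\le\tfrac12\langle\Delta,Q'\rangle.$$
So $Q\preceq Q'$. Letting $s'\downarrow s$ shows that there is a greatest maximizer $Q(t,s)$. It is a fixed point, it is nondecreasing in both arguments, and it is right-continuous in $s$.

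The convex function $v(\cdot,0)$ is differentiable outside a countable set. Where it is differentiable, all maximizers have the same value of $\mathsf H$. If $Q(t,0)-\Delta$ is one of them, it follows that $\langle TQ(t,0),\Delta\rangle=0$. Since $0\preceq\Delta\preceq Q(t,0)$, Lemma 1 gives $\Delta=0$. This proves uniqueness.

For almost every $s$, the derivative $\dot Q=\partial_sQ(t,s)\succeq0$ exists. It satisfies $\dot Q=\mathbb E[C(m)^2]+\mathcal J(\dot Q)$, with all quantities taken in the model $(t,s)$. Hence $\sum_j\mathcal J^j(\mathbb E[C(m)^2])$ converges. Since $\mathcal J(I)$ is bounded by a multiple of $\mathbb E[C(m)^2]$, the spectral radius of $\mathcal J$ is less than one. Letting $s\downarrow0$, we obtain

$$\lim_j\mathsf a_j^{1/j}\le1\quad\text{at }Q(t,0),\text{ for every }t.\tag{12}$$

The range of $Q(t,0)$ is nondecreasing. So for all but finitely many $t$, some $t'>t$ has the same range. The vector $m$ at $t$ is a conditional expectation of the vector $m$ at $t'$, and $\Sigma$ is affine. Jensen's inequality gives $\mathsf b_j(t)\le(t/t')^j\mathsf b_j(t')$, and (12) at $t'$ completes the proof. ∎

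For $\theta\in[0,1]$, let $P_\theta$ be the model with matrices
$$R_\ell^\theta=R_\ell\big(\Pi+\theta(I-\Pi)\big)$$
and no weak covariates. A subscript $\theta$ refers to this model.

**Lemma 7.** *For each $\theta\in[0,1]$, $Q^*$ is the only fixed point that maximizes $\Phi_\theta$.*

*Proof.* By Lemma 1, the range of $\mathsf Q(\Pi A\Pi)$ lies in $V$. Convexity then gives $\psi(A)\ge\psi(\Pi A\Pi)$, and hence $\psi^*(\Pi Q\Pi)\le\psi^*(Q)$. For $Q\succeq0$, the quadratic $\theta\mapsto\mathsf H_\theta(Q)$ is convex. Therefore
$$\Phi_\theta(Q)\le\theta\,\Phi(Q)+(1-\theta)\,\Phi(\Pi Q\Pi),$$
with equality at $Q^*$. Every maximizer thus satisfies $T_\theta Q=TQ^*$, and a fixed point with this property equals $Q^*$. ∎

### 6.2 The modes of the posterior

Call $e=(\ell,i,i')$, with $i<i'$, a *slot*. With $\rho_\ell=d_\ell/n$, put
$$\chi_e=\frac{G^\ell_{ii'}-\rho_\ell}{\sqrt{\rho_\ell(1-\rho_\ell)}},\qquad W_e(\mathbf x)=\frac{x_i^TR^\theta_\ell x_{i'}}{\sqrt n},\qquad\eta=\max_\ell\frac1{\sqrt{n\rho_\ell(1-\rho_\ell)}}.$$
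Then $n^{-1/2}\le\eta\to0$ and $|\chi_e|\le\eta\sqrt n$. Given the labels, $\chi_e$ has mean $W_e(\mathbf X)$ and second moment $1+O(\eta)$. The likelihood is proportional to $\Lambda(\mathbf x)=\prod_e(1+\chi_eW_e(\mathbf x))$.

Write $D_ef$ for the divided difference of $f$ between the two values of $\chi_e$. The derivative of $\mathbb Ef$ with respect to the mean of $\chi_e$ is $\mathbb ED_ef$. We call $\mathbf X^1,\mathbf X^2,\dots$ *replicas*. They are i.i.d. given the data.

**Lemma 8.** *For every $r$ and $\delta>0$ there is $c>0$ such that the following holds for large $n$ and all $\theta\in[0,1]$. With $P_\theta$-probability at least $1-e^{-cn}$, the empirical distribution $\hat\nu$ of $(X_i^1,\dots,X_i^r)$ is within total variation distance $\delta$ of some $\nu_{g_1,\dots,g_r}$.*

*Proof.* Suppose not. Along a subsequence with $\theta_n\to\theta$, the complementary event $\mathcal E$ then has probability $e^{-o(n)}$. Let $\tilde P$ be the law conditioned on $\mathcal E$. It is invariant under permutations of the nodes. Tildes denote quantities computed under $\tilde P$.

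*Step 1: Conditioning preserves entropies.* Let $\mathcal D$ consist of networks of the form (2) and of covariates from independent node channels. Put $\imath=-\log P(\mathbf X\mid\mathcal D)$. We claim that
$$\log\mathbb Ee^{u(\imath-\mathbb E\imath)}\le Cu^2n\quad\text{for small }|u|.$$

Let $\varpi_i$ be the law of $X_i$ given its covariates, and let $\mathcal Z=\sum_{\mathbf x}\Lambda(\mathbf x)\prod_i\varpi_i(x_i)$. Then $\imath=F-\sum_i\log\varpi_i(X_i)$, where $F=\log(\mathcal Z/\Lambda(\mathbf X))$. The terms $-\log\varpi_i(X_i)$ are independent and nonnegative, with exponential moment at most $k$.

For $F$, first condition on the labels and covariates. Since $|D_eF|\le C/\sqrt n$, revealing the slots gives martingale increments of variance $O(1/n)$ and size $O(\eta)$.

Next, deleting node $i$ divides $\mathcal Z$ by an average of $\prod_{e\ni i}(1+\chi_eW_e(\mathbf x))$. The averaging measure is conditionally independent of these slots. Each factor has expectation $1+O(1/n)$ and expected logarithm $O(1/n)$. By Jensen's inequality in both directions, the deletion changes the conditional mean of $\log\mathcal Z$ by $O(1)$. The same holds for $\log\Lambda(\mathbf X)$. So the conditional mean of $F$ has bounded differences in the nodes, and the claim follows.

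The entropy inequality now gives $\tilde{\mathbb E}\imath=\mathbb E\imath+o(n)$. Moreover, $\tilde{\mathbb E}\imath-\tilde H(\mathbf X\mid\mathcal D)$ is a conditional relative entropy, so it lies in $[0,-\log P(\mathcal E)]$. Hence
$$\tilde H(\mathbf X\mid\mathcal D)=H(\mathbf X\mid\mathcal D)+o(n).$$
This holds for conditioning on any event of probability $e^{-o(n)}$. It also holds for the joint entropy of the replicas given $(\mathbf G,\mathbf Y)$ and some of their entries, because the corresponding $\imath$ is a sum over replicas.

*Step 2: The distribution of the marginals.* In Steps 2–4, limits are taken as $n\to\infty$ and then $\alpha\to0$. Let $J$ and $J'$ be disjoint sets of $n_0=2\lfloor\alpha n/2\rfloor$ nodes, and let $t=1-\alpha^{1/4}$. Select each slot independently with probability $1-t$, and replace the selected entries by fresh $\operatorname{Ber}(\rho_\ell)$ variables. The result $\mathbf G^t$ follows (2) with matrices $tR_\ell^\theta$.

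Let $Z_i$ be the output of a finite channel $\omega$ applied to $X_i$. Let $I_\omega(x)$ be the information across $\omega$ for input law $\pi_x$. Before conditioning,

$$n_0^{-1}I(\mathbf X;Z_{J'}\mid\mathbf G^t,\mathbf Y,X_J)\to\mathbb EI_\omega(m).\tag{13}$$

To see this, apply (4) with and without $Z_{J'}$. The two functions $\psi(A)$ differ by $\alpha\,\mathbb EI_\omega(m_A)$, and the two maps $\mathsf Q$ differ by $O(\alpha)$. Insert a maximizing fixed point of each model into (10) for the other. Up to $O(\alpha^2)$, this places the difference of the maxima between the values of $\alpha\,\mathbb EI_\omega(m_A)$ at the two fixed points. Both fixed points tend to $Q^*$ by Lemma 7, which proves (13). The proof also applies with $t=1$, or with $X_J$ omitted.

Let $\mathcal D^a=(\mathbf G^t,\mathbf Y,X^a_J)$ and $m_i^a=\tilde{\mathbb E}[X_i^a\mid\mathcal D^a]$. Generate $Z$ from $\mathbf X^a$, and let $\Theta$ be the average of $I_\omega(m_i^a)$ over $i\notin J$. The chain rule and symmetry among the nodes give
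$$\tilde{\mathbb E}\Theta\le n_0^{-1}\tilde I(\mathbf X^a;Z_J\mid\mathbf G^t,\mathbf Y)\to\mathbb EI_\omega(m),$$
where the limit follows from Step 1 and (13).

Now condition further on any $\mathcal D^a$-measurable event $B$ whose $\tilde P$-probability is bounded below. The information in $Z_{J'}$ is at most the sum of the informations in its entries. Averaging over $J'$ and using Step 1 and (13) again gives $\liminf\tilde{\mathbb E}[\Theta\mid B]\ge\mathbb EI_\omega(m)$. The two bounds imply that $\Theta\to\mathbb EI_\omega(m)$ in probability.

By Hoeffding's inequality, $n^{-1}\sum_im_i^a\to0=\mathbb Em$. Take binary channels $\omega(1\mid x)=\frac12+\epsilon f(x)$ with $f$ affine. Up to an affine term, $I_\omega(x)$ is the binary entropy of $\frac12+\epsilon f(x)$. Its expansion in $\epsilon$ contains every even power of $f(x)$. These moments determine a distribution on the simplex. Thus the empirical distribution of $(m_i^a)_i$ converges in probability to the law of $m$.

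*Step 3: Factorization.* Write $\vec X_i=(X_i^1,\dots,X_i^r)$ and $\mathcal D=(\mathbf G,\mathbf G^t,\mathbf Y,\vec X_J)$. For distinct $i,i'\notin J$, subadditivity, Step 1 and (13) give
$$\tilde H(\vec X_i,\vec X_{i'}\mid\mathcal D)\ge\frac2{n_0}\tilde H(\vec X_{J'}\mid\mathcal D)\to2r\,\mathbb EH(\pi_m).$$
By Step 2, $2\sum_a\tilde H(X_i^a\mid\mathcal D^a)$ has the same limit. This sum minus the left side is the expected relative entropy between the conditional law of $(\vec X_i,\vec X_{i'})$ and $\bigotimes_a(\pi_{m_i^a}\otimes\pi_{m_{i'}^a})$. That relative entropy therefore tends to zero. By the inequalities of Pinsker and Chebyshev, for uniformly bounded $\mathcal D$-measurable functions $f_i$,

$$\frac1n\sum_i\Big(f_i(\vec X_i)-\int f_i\,d\bigotimes_a\pi_{m_i^a}\Big)\to0\quad\text{in probability}.\tag{14}$$

*Step 4: All replicas predict the same edges.* Put
$$\Delta_e=(m_i^a)^TR^\theta_\ell m^a_{i'}-(m_i^1)^TR^\theta_\ell m^1_{i'}.$$
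Given $(\mathbf G^t,\mathbf Y)$, this array takes at most $k^{2n_0}$ values, one for each value of $(X_J^1,X_J^a)$.

Let $b\in\{1,a\}$. Under the original law, condition on $\mathbf X^b$, $\mathbf Y$, $\mathbf G^t$ and the set of selected slots. The original $\chi_e$ in those slots are then independent with means $W_e(\mathbf X^b)$. Bernstein's inequality and a union bound give
$$\Big|\sum_{e\text{ selected}}\Delta_e\big(\chi_e-W_e(\mathbf X^b)\big)\Big|\le C\sqrt\alpha\,n^{3/2}$$
outside an event of probability $2e^{-\alpha n}$. This event is negligible under $\tilde P$.

Subtract the two estimates to eliminate $\chi_e$. The remaining summand is a sum of boundedly many products $u_iv_{i'}$ of bounded factors. In each network, the centered indicator matrix of the selected slots has operator norm $o(n)$. So the sum over selected slots is $1-t$ times the sum over all slots, up to $o(n^{3/2})$. We can then use (14) to replace the labels by their means. Since $\sqrt\alpha/(1-t)\to0$, we obtain $n^{-2}\sum_e\Delta_e^2\to0$ in probability.

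*Step 5: Identification of the modes.* Let $\bar m_i=\mathbb E[X_i\mid Y_i]$. Hoeffding's inequality and (14) give $n^{-1}\sum_im_i^a\bar m_i^T\to\mathsf Q(0)$ for each $a$.

Choose a sequence of outcomes in $\mathcal E$ along which all the preceding errors vanish. Pass to a subsequence on which the empirical distribution of $(m_i^1,\dots,m_i^r,\bar m_i)$ converges, and denote the limit vector by $(m^1,\dots,m^r,\bar m)$. Each $m^a$ has the law of $m$, and $\hat\nu\to\mathbb E\bigotimes_a\pi_{m^a}$. For an independent copy $(\check m^a)_a$, Step 4 gives

$$(m^a)^TR_\ell\check m^a=(m^1)^TR_\ell\check m^1\quad\text{almost surely}.\tag{15}$$

Multiply by $\check m^a$ and average over the copy. This shows that $Q^*R_\ell m^a$ is linear in $m^1$. By Lemma 1 and Assumption 2, $m^a=gm^1$ for a linear map $g$ of $V$.

This map preserves the law of $m$. Since $TQ^*$ is positive definite on $V$, the closed convex hull of the support of $m$ is the simplex of Lemma 1. So $g$ permutes its vertices. It also fixes the origin, whose barycentric coordinates are the block probabilities. Hence $g\sigma\overset d=\sigma$, and $g$ is orthogonal. Extend it by the identity on $V^\perp$.

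By (15), $g$ commutes with each $R_\ell$. Finally, $g\mathsf Q(0)=\mathsf Q(0)$, so $g$ fixes $\mathbb E[\sigma\mid Y]$, which determines the conditional law of $\sigma$. Thus $g\in\Gamma$. The limit of $\hat\nu$ is therefore some $\nu_{g_1,\dots,g_r}$, which contradicts the definition of $\mathcal E$. ∎

### 6.3 The cavity computation

Put $g_1=I$. For $a\ge2$, let $g_a\in\Gamma$ minimize $\|n^{-1}\sum_i\sigma_i^a(\sigma_i^1)^T-gQ^*\|$. Lemma 8 holds with these particular elements, and we abbreviate $\nu=\nu_{g_1,g_2,\dots}$.

Let $K_\theta$ be the series in (5), with its $j$-th term multiplied by $\theta^{2j}$ and with the $S_0$ term omitted. Let $\mathcal S^a=\partial_\theta\log\Lambda(\mathbf X^a)$. Dots denote derivatives in $\theta$, and the index $*$ denotes a new replica.

**Lemma 9.** *Let $\mathcal A$ be a fixed finite set of replica indices with $1\notin\mathcal A$. Let $\phi$ be a function of the block labels $(\sigma_i^a)$, $a\in\mathcal A\cup\{1\}$, with $|\phi|\le1$. Uniformly in $\phi$ and $\theta\in[0,1]$,*

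$$\mathbb E[\phi\,\mathcal S^1]=\frac12\sum_{b\in\mathcal A}\mathbb E\big[\phi\,\big(\dot K_\theta(g_1,g_b)-\dot K_\theta(g_1,g_*)\big)\big]+o(1).\tag{16}$$

*Proof.* We treat $\mathbf X^1$ as the truth. Write $W_e^a=W_e(\mathbf X^a)$, so that $\dot W_e^a=(\tau_i^a)^TR_\ell\tau^a_{i'}/\sqrt n$. Let $\langle\cdot\rangle$ average the other replicas over the posterior, and let $\langle\cdot\rangle_e$ do so with slot $e$ deleted.

*Step 1: Expansion in one slot.* Let $F$ depend on $\mathbf X^1$ and on the replicas in $\mathcal A$, and put $r=|\mathcal A|$. In Steps 1 and 2, constants do not depend on $r$. We have
$$\langle F\rangle=\frac{\langle F\prod_{a\in\mathcal A}(1+\chi_eW_e^a)\rangle_e}{(1+\chi_e\langle W_e^*\rangle_e)^r}=\sum_{j\ge0}\chi_e^j\langle FP_{j,e}\rangle_e.$$
Here $P_{0,e}=1$ and $P_{1,e}=\sum_{a\in\mathcal A}(W_e^a-W_e^*)$. In general, $P_{j,e}$ is a linear combination of products of $j$ factors $W_e^a$, with distinct and possibly new indices $a\ne1$. The absolute coefficients sum to at most the coefficient of $x^j$ in $(1+x)^r(1-x)^{-r}$, which is at most $3^r2^j$. It follows that

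$$D_e\langle F\rangle=\sum_{j\ge1}\epsilon_{j,e}\langle FP_{j,e}\rangle_e,\qquad\epsilon_{1,e}=1,\quad|\epsilon_{j,e}|\le j(\eta\sqrt n)^{j-1}.\tag{17}$$

The numbers $\epsilon_{j,e}=D_e\chi_e^j$ depend on $e$ only through its network.

Suppose that, given $\mathbf X^1$, the variable $\chi_e$ is independent of the other data and has mean $u=O(n^{-1/2})$. Averaging the expansion over $\chi_e$ gives

$$\mathbb E\langle F\rangle_e=\mathbb EF-\mathbb E[F(uP_{1,e}+P_{2,e})]+O(C^r\eta/n)\,\mathbb E|F|=\mathbb EF+O(C^r/n)\,\mathbb E|F|.\tag{18}$$

Here we used $\mathbb E|\chi_e|^j\le2(\eta\sqrt n)^{j-2}$ for $j\ge2$, and $\langle|F|\rangle_e\le2^r\langle|F|\rangle$. One obtains the cruder estimate first, and then uses it to restore the slot in the correction term.

*Step 2: Second moments.* A *statistic of order $j$* is a variable $z=n^{-1/2}\sum_iz_i$, where $z_i$ is a fixed coordinate of $\tau_i^1$ multiplied by a fixed coordinate of $X_i^a$ for each of $j$ distinct indices $a\ne1$. Let $z^{(i)}$ omit the $i$-th term. Let $M_j$ be one plus the largest $L^2$ norm of such a statistic. Trivially, $M_j\le C^j\sqrt n$.

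For $s\in[0,1]$, let $\mathbb E_{i,s}$ generate the slots at node $i$ as if its label were $\sigma_i^1+s\tau_i^1$. The rule for drawing replicas from the data is unchanged. Thus $\mathbb E_{i,1}=\mathbb E$. Under $\mathbb E_{i,0}$, Lemma 1 shows that $\tau_i^1$ has mean zero given $\sigma_i^1$, the other labels, the data and the other replicas. By (17) and (18),

$$\partial_s\mathbb E_{i,s}F=\sum_{j\ge1}\mathbb E_{i,s}\Big[F\sum_{e\ni i}\theta\,\epsilon_{j,e}\dot W_e^1P_{j,e}\Big]+O(C^r/n)\,\mathbb E_{i,s}|F|.\tag{19}$$

The sum over $e\ni i$ is $n^{-1/2}$ times a combination of statistics of order $j$ with node $i$ omitted. Its coefficients are bounded by deterministic numbers, independent of $i$, whose sum is at most $C^{r+j}\eta^{j-1}$.

The density of $\mathbb E_{i,s}$ with respect to $\mathbb E$ is a product over the slots at $i$. Given $\mathbf X^1$, its factors are independent, with mean one and variance $O(1/n)$. These densities therefore have bounded second moments and pairwise covariances $O(1/n)$. Their average over $i$ has variance $O(1/n)$. Using $x\le2+(x-1)^2$, we get

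$$\frac1n\sum_i\mathbb E_{i,s}F\le2\,\mathbb EF+CB\qquad\text{whenever }0\le F\le Bn.\tag{20}$$

For a statistic $z$ of order $r$, we have $\mathbb Ez^2\le C^r+n^{-1/2}\sum_i\mathbb E[z_iz^{(i)}]$ and $\mathbb E_{i,0}[z_iz^{(i)}]=0$. Integrate (19), and then apply (20) and the Cauchy–Schwarz inequality. For a constant $C_0$, this yields
$$M_r\le C^rM,\qquad M=\sum_{j\ge1}C_0^j\eta^{j-1}M_j<\infty.$$
Substitution gives $M\le C_0M_1+O(\eta)M$. Hence, for large $n$ and a larger $C$,

$$M_r\le C^rM_1\quad\text{for all }r.\tag{21}$$

*Step 3: A linear system.* Put $\hat X_i^b=g_b^TX_i^b$ and $\hat\sigma_i^b=g_b^T\sigma_i^b$, and define
$$\zeta^b=n^{-1/2}\sum_i\tau_i^1(\hat X_i^b)^T,\qquad\zeta_V^b=\zeta^b\Pi,\qquad\zeta_\perp^b=\zeta^b(I-\Pi).$$
Let $b\in\mathcal A$, and let $z=n^{-1/2}\sum_iz_i$ be an entry of some $\zeta^a$ with $a\in\mathcal A$. Apply (19) to $F=\phi\,z^{(i)}\tau_i^1(\hat X_i^b)^T$. We have $\mathbb E_{i,0}F=0$, because $\phi$ and the $g_a$ depend only on block labels. By (20) and (21), the terms with $j\ge2$ contribute $O(\eta M_1^2)$. Up to an error of this size,

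$$\mathbb E[\phi z\zeta^b]=\frac1n\sum_i\mathbb E\big[\phi z_i\tau_i^1(\hat X_i^b)^T\big]+\sum_{a\in\mathcal A}\int_0^1\frac1n\sum_i\mathbb E_{i,s}\Big[\phi z\,\tau_i^1(\tau_i^1)^T\big(T_\theta(\zeta^a)\hat X_i^a-T_\theta(\zeta^*)\hat X_i^*\big)(\hat X_i^b)^T\Big]ds.$$

We may replace $\mathbb E_{i,s}$ by $\mathbb E$ at a cost of $o(M_1^2)$. To see this, apply (19) once more. Its multiplier is bounded pointwise by $C(\eta+\max_a\|\zeta^a\|/\sqrt n)$, where the maximum is over finitely many replicas. By Lemma 8, this is below any fixed $\delta>0$ outside an exponentially rare event. That event remains exponentially rare under $\mathbb E_{i,s}$, since the density has bounded second moment. Off that event, (20) applies.

Lemma 8 then lets us replace the averages over $i$ by integrals under $\nu$, again at a cost of $o(M_1^2)$. Under $\nu$ and given $m$, the labels are independent, and $\hat X^a$ has mean $m$ and covariance $g_a^TC(g_am)g_a$. Writing $z_\circ$ for the single-node term of $z$, we obtain

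$$\mathbb E\big[\phi z\,(1-\mathcal J_{g_b})\zeta^b\big]=\mathbb E\big[\phi\,\nu\big(z_\circ\tau^1(\hat X^b)^T\big)\big]+\sum_{a\in\mathcal A}\mathbb E\big[\phi z\,\mathcal M(\zeta_V^a-\zeta_V^*)\big]+o(M_1^2).\tag{22}$$

The two linear maps are
$$\mathcal J_g\zeta=\mathbb E\big[\Sigma(m)\,T_\theta(\zeta)\,g^TC(gm)g\big],\qquad\mathcal M\zeta=\mathbb E\big[\Sigma(m)\,T_\theta(\zeta)\,mm^T\big].$$

By the Cauchy–Schwarz inequality, $\mathcal J_g^j$ has operator norm at most $\sqrt{\mathsf a_j\mathsf b_j}$. This decays geometrically, by (12) and Assumption 3. So $1-\mathcal J_g$ has a bounded inverse, uniformly in $\theta$. We may apply this inverse inside the expectations, because $\phi$ can include the indicator of a value of $g_b$.

The map $\mathcal J_g$ preserves the splitting $\zeta=\zeta_V+\zeta_\perp$, and its action on the $V$ part does not depend on $g$. The $\mathcal M$ term has only a $V$ part and does not depend on $b$. Therefore, for $b,b'\in\mathcal A$,

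$$\mathbb E[\phi z\zeta^b_\perp]=\mathbb E\big[\phi\,(1-\mathcal J_{g_b})^{-1}\nu\big(z_\circ\tau^1(\tau^b)^T\big)\big]+o(M_1^2),\tag{23}$$

$$\mathbb E[\phi z(\zeta_V^b-\zeta_V^{b'})]=\mathbb E\big[\phi\,(1-\mathcal J_I)^{-1}\nu\big(z_\circ\tau^1(\hat\sigma^b-\hat\sigma^{b'})^T\big)\big]+o(M_1^2).\tag{24}$$

Apply (24) with $\mathcal A\cup\{*\}$ in place of $\mathcal A$. It bounds the $\mathcal M$ term in (22) by $C+o(M_1^2)$. Then (22) gives $M_1^2\le C+o(M_1^2)$. Hence $M_1$ is bounded, and the errors in (23) and (24) are $o(1)$.

*Step 4: The score.* We have $\mathbb E[\phi\mathcal S^1]=\sum_e\mathbb E[\dot W_e^1D_e\langle\phi\rangle]$. Expand this by (17) and restore the slots by (18). The $j$-th term becomes a combination of products of two statistics of order $j$, with total coefficient at most $C^j\eta^{j-1}$. The diagonal terms and the cost of restoring the slots are also $O(C^j\eta^{j-1})$. By (21), the terms with $j\ge2$ sum to $O(\eta)$.

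For $j=1$ we need the sharper form of (18). It gives

$$\mathbb E[\phi\mathcal S^1]=\sum_{b\in\mathcal A}\mathbb E\Big[\phi\sum_e\dot W_e^1(W_e^b-W_e^*)\big(1-W_e^1P_{1,e}-P_{2,e}\big)\Big]+o(1),\tag{25}$$

where $P_{1,e}$ and $P_{2,e}$ now refer to $\mathcal A\cup\{*\}$.

For the leading part of (25), write
$$\sum_e\dot W_e^1W_e^b=\frac12\langle\zeta_V^b,T\zeta_V^b\rangle+\frac\theta2\langle\zeta_\perp^b,T\zeta_\perp^b\rangle-\frac1{2n}\sum_{\ell,i}\big((\tau_i^1)^TR_\ell\tau_i^1\big)\big((\hat X_i^b)^TR_\ell^\theta\hat X_i^b\big).$$
The first terms for $b$ and $*$ differ by $\frac12\langle T(\zeta_V^b+\zeta_V^*),\zeta_V^b-\zeta_V^*\rangle$. By (24), this contributes $o(1)$, since $\hat\sigma^b$ and $\hat\sigma^*$ are exchangeable under $\nu$ given $X^1$. The $V$ parts of the last terms cancel for the same reason.

For the middle term, expand the inverse in (23) as a geometric series. In expectation against $\phi$, this term may be replaced by
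$$\frac12\sum_{j\ge1}\theta^{2j-1}\sum_{\boldsymbol\ell\in[L]^j}\mathbb E_m[c_{\boldsymbol\ell}(I)c_{\boldsymbol\ell}(g_b)],$$
where $\mathbb E_m$ averages only over $m_1,m_2,\dots$. The $V^\perp$ part of the last term cancels the summand with $j=1$.

The remaining part of (25) is an average of a bounded function over pairs of nodes, so it can be evaluated under $\nu\otimes\nu$. Condition on the two copies of $m$. The $W_e^a$ are then independent with a common mean, and $\dot W^1_e$ is centered. Thus the $P_{2,e}$ term vanishes. Moreover, $n\dot W_e^1W_e^1$ has mean $\theta c_{(\ell,\ell)}(I)$, and $n(W_e^b-W_e^*)P_{1,e}$ has mean
$$n\operatorname{Var}W_e^b-n\operatorname{Var}W_e^*=\theta^2\big(c_{(\ell,\ell)}(g_b)-c_{(\ell,\ell)}(g_*)\big).$$
There are $n(n-1)/2$ slots in each network. So this part removes exactly the summands with $j=2$ and $\ell_1=\ell_2$, which proves (16). ∎

### 6.4 The weights of the modes

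Continue the interpolation over $\theta\in[1,2]$ by keeping the networks fixed and adding weak covariates with SNR $(\theta-1)S_0/n$. On this interval, put
$$K_\theta(g,h)=K_1(g,h)+(\theta-1)\operatorname{tr}(S_0gQ^*h^T),$$
so that $K_2=K$. Now let $\mathcal S^a$ be the score of the weak covariates.

Under pure noise, their log-likelihood ratio $\varphi(\mathbf x)$ is Gaussian with bounded mean and variance. The law of $r$ replicas has density
$$\mathbb E_{\rm noise}\Big[\langle e^\varphi\rangle^{1-r}\prod_{a\le r}e^{\varphi(\mathbf X^a)}\Big]$$
with respect to its law at $\theta=1$. This density is bounded, by Jensen's inequality, so Lemma 8 still holds. Gaussian integration by parts gives
$$\mathbb E[\phi\mathcal S^1]=\frac1{2n}\sum_{b\in\mathcal A}\sum_i\mathbb E\big[\phi\,(X_i^1)^TS_0(X_i^b-X_i^*)\big].$$
Hence (16) holds on this interval too.

Call a function on $\Gamma^r$ *invariant* if it is unchanged when all arguments are multiplied on the right by the same element. Let $\phi=\phi(g_1,\dots,g_r)$ be invariant. Differentiating the joint law of the replicas gives
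$$\partial_\theta\mathbb E\phi=\mathbb E\Big[\phi\Big(\sum_{a\le r}\mathcal S^a-(r-1)\mathcal S^{r+1}\Big)\Big].$$
Any replica can serve as the truth in (16), because the replicas are exchangeable and $K_\theta$ is invariant. With $\dot K_{ab}=\dot K_\theta(g_a,g_b)$, we obtain

$$\partial_\theta\mathbb E\phi=\sum_{a<b\le r}\mathbb E\big[\phi\,(\dot K_{ab}-\dot K_{a,r+1}-\dot K_{b,r+1}+\dot K_{r+1,r+2})\big]+o(1).\tag{26}$$

These are the moment equations of a nonlinear filter on $\Gamma$, and we solve them by duality. Put $w^{(n)}_g=\langle1\{g_2=g\}\rangle$ and
$$f(x)=\sum_{h_1,\dots,h_r}\phi(h_1,\dots,h_r)\,x_{h_1}\cdots x_{h_r}.$$
By exchangeability and Lemma 8, $\mathbb E\phi=\mathbb Ef(w^{(n)})+o(1)$. So (26) integrates to

$$\mathbb E_{\theta''}f(w^{(n)})-\mathbb E_{\theta'}f(w^{(n)})=\int_{\theta'}^{\theta''}\mathbb E_\theta[\mathcal L_\theta f(w^{(n)})]\,d\theta+o(1).\tag{27}$$

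Here, with $\delta_g$ the standard basis vectors,
$$\mathcal L_\theta f(x)=\frac12\sum_{g,h}x_gx_h\,(\delta_g-x)^T\dot K_\theta(\delta_h-x)\,\partial_g\partial_hf(x).$$
This operator depends only on the restriction of $f$ to the simplex. By polynomial approximation, (27) extends to all $C^2$ functions on the simplex that are invariant under the right action of $\Gamma$.

The kernel $K-K_\theta$ is positive semidefinite. Let $\xi\sim\mathcal N(0,K-K_\theta)$ and $E_g=\exp(\xi_g-\frac12\mathbb E\xi_g^2)$, and define
$$u(\theta,x)=\mathbb E\Big[\Big(\sum_hx_hE_h\Big)\,f\Big(\frac{(x_gE_g)_g}{\sum_hx_hE_h}\Big)\Big].$$
This function is invariant and smooth in $x$ on the closed simplex, and $u(2,\cdot)=f$ there. Gaussian differentiation gives
$$\partial_\theta u+\frac12\sum_{g,h}\dot K_\theta(g,h)\,x_gx_h\,\partial_g\partial_hu=0.$$
Since $u$ is homogeneous of degree one in $x$, this says that $\partial_\theta u+\mathcal L_\theta u=0$.

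Take a partition of $[0,2]$ that contains $1$. On each of its intervals, apply (27) to $u(\theta',\cdot)$, where $\theta'$ is the left endpoint, and sum the results. Letting $n\to\infty$ and then refining the partition gives
$$\mathbb E_2f(w^{(n)})=\mathbb E_0u(0,w^{(n)})+o(1).$$

At $\theta=0$, the posterior law of the block labels is exactly $\Gamma$-invariant, so $w^{(n)}$ tends to the uniform vector. Therefore, with $\xi\sim\mathcal N(0,K)$,
$$\lim_n\mathbb E_2\phi=\frac1{|\Gamma|}\sum_{h_1,\dots,h_r}\phi(h_1,\dots,h_r)\,\mathbb E\Big[E_{h_1}\prod_{a=2}^r\frac{E_{h_a}}{\sum_hE_h}\Big].$$
By invariance we may set $h_1=I$ and drop the factor $1/|\Gamma|$. The factor $E_I$ shifts the mean of $\xi_g$ by $K(g,I)$, which produces the weights (6). Together with Lemma 8, this proves the first assertion of Theorem 3.

Finally,
$$I-\mathsf{MMSE}=\mathbb E\Big[\frac1n\sum_iX_i^2(X_i^1)^T\Big]\to\mathbb E\sum_gw_g\,gQ^*.$$
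The limit is symmetric and $gQ^*g^T=Q^*$, so this is (7). ∎

### 6.5 Proof of Corollary 4

Part (a) follows from (7), since every $w_g$ is positive and $Q^*$ is positive definite on $V$.

For (b), take $S_0=sI$. The extra term in (7) is nonzero for every finite $s$. For $g\ne I$, the variable $\log(w_I/w_g)$ is $\mathcal N(D,2D)$ with $D\ge s\operatorname{tr}((I-g)Q^*)$. So the extra term vanishes as $s\to\infty$. The claim follows because the MMSE matrix decreases with the SNR.

For (c), a nontrivial element of $\Gamma$ sends some block to a different block of equal probability. This proves sufficiency.

Conversely, partition the communities into two sets of equal probability and, if nonempty, the remainder. Let $\Pi_0X$ be the conditional expectation of $X$ given its part, so that $\Pi_0$ is an orthogonal projection. Take one network and no covariates, with
$$R=\sqrt t\,\big(2\Pi_0+\beta(I-\Pi_0)\big),\qquad t\in[1,2].$$
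Reveal the part and integrate the derivative of $\mathsf Q$. At any fixed point, this gives
$$\operatorname{tr}((I-\Pi_0)Q)\le t\beta^2\max_a\|\mu_a\|^4\operatorname{tr}((I-\Pi_0)Q).$$
For small $\beta>0$, it follows that $V\subseteq\operatorname{range}\Pi_0$.

By Proposition 2, we can choose $t$ so that Assumption 3 holds. Jensen's inequality gives $\mathsf b_j\ge\|R^j(I-\Pi)\|^2$, so all eigenvalues of $R$ on $V^\perp$ are less than one. Hence $\Pi=\Pi_0$. The exchange of the two equally likely parts then belongs to $\Gamma$, and (1) fails by (a). ∎

## References

[1] P. W. Holland, K. B. Laskey and S. Leinhardt, "Stochastic blockmodels: First steps," *Social Networks*, 1983.

[2] G. Reeves, V. Mayya and A. Volfovsky, "The geometry of community detection via the MMSE matrix," arXiv:1907.02496, 2019.

[3] V. Mayya and G. Reeves, "Mutual information in community detection with covariate information and correlated networks," arXiv:1912.05375, 2019.

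[4] J. Barbier and G. Reeves, "Information-theoretic limits of a multiview low-rank symmetric spiked matrix model," *Proc. IEEE ISIT*, 2020.

[5] G. Reeves, "Information-theoretic limits for the matrix tensor product," *IEEE J. Sel. Areas Inf. Theory*, 2020. arXiv:2005.11273.

[6] G. Reeves, H. D. Pfister and A. Dytso, "Mutual information as a function of matrix SNR for linear Gaussian channels," *Proc. IEEE ISIT*, 2018.

[7] Y. Deshpande, E. Abbe and A. Montanari, "Asymptotic mutual information for the balanced binary stochastic block model," *Information and Inference*, 2017.

[8] M. Lelarge and L. Miolane, "Fundamental limits of symmetric low-rank matrix estimation," *Probab. Theory Related Fields*, 2019.

[9] H.-B. Chen, J.-C. Mourrat and J. Xia, "Statistical inference of finite-rank tensors," *Annales Henri Lebesgue*, 2022.

[10] H.-B. Chen and V. Issa, "Differentiability and overlap concentration in optimal Bayesian inference," arXiv:2501.08786, 2025.

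[11] A. El Alaoui, F. Krzakala and M. I. Jordan, "Finite size corrections and likelihood ratio fluctuations in the spiked Wigner model," arXiv:1710.02903, 2017.

[12] K. Y. Yang, T. L. H. Wee and Z. Fan, "Asymptotic mutual information in quadratic estimation problems over compact groups," arXiv:2404.10169, 2024.

[13] E. Mossel, J. Neeman and A. Sly, "Reconstruction and estimation in the planted partition model," *Probab. Theory Related Fields*, 2015.

[14] D. Banerjee, "Contiguity and non-reconstruction results for planted partition models: the dense case," *Electron. J. Probab.*, 2018.

[15] A. Montanari, "Estimating random variables from random sparse observations," *European Trans. Telecommunications*, 2008.

[16] M. Talagrand, *Mean Field Models for Spin Glasses, Volume I*, Springer, 2011.
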